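# Beyond Exact Optimality: Discovering Near-optimal Policy Classes for Adaptive Defense in Polynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can defend against unknown state perturbations by pre-training a few policies and choosing among them at test time. Liu et al. (2024) proved that their iterative discovery of such policies terminates. They compared its length with the smallest possible class only at zero optimality gap, under a uniqueness assumption. We give guarantees against the smallest *approximately* optimal class. Let $N$ be the number of deterministic attackers, so that $\log N\le SH\log S$ for $S$ states and horizon $H$. For every fixed $c>0$, if some $k$ policies have gap at most $\delta H/(\log N)^{1+c}$, we find $k$ policies with gap $O(\delta H)$ in $\operatorname{poly}(k,\log N,1/\delta)$ expected iterations. As in the original method, an iteration is one joint maximization over a policy and an attacker. The exponent $1$ of $\log N$ is optimal for black-box methods. More precisely, at small constant $\delta$ and fixed $k$, polylogarithmically many iterations suffice exactly when the reference class has gap $O(H\log\log N/\log N)$. The original rule, in contrast, can need doubly exponentially many iterations in $H$ even when a single policy is almost optimal.

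## 1 Introduction

Reinforcement learning (RL) policies can be damaged by small perturbations of their observations (Zhang et al., 2020). Training against the strongest attacker is the usual remedy, but it gives up reward when the attacker is weak. The PROTECTED framework of Liu et al. (2024) instead pre-trains a finite class $\tilde\Pi$ and runs a bandit algorithm over it. Its regret depends on $|\tilde\Pi|$ and on the *optimality gap*: the most that is lost, against any attacker, by choosing from $\tilde\Pi$.

PROTECTED repeatedly adds the policy that is least dominated by those already found. Its main theorem has two parts. First, gap $\delta H$ is reached after finitely many iterations, for which the pigeonhole proof gives about $(1/\delta)^N$. Second, if every iteration has a unique solution, the process ends within $K^\star+1$ iterations, where $K^\star$ is the smallest size of a class with gap exactly zero. Both bounds can be doubly exponential in $H$, and neither improves when a few policies have a small positive gap. This leads to our question:

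> *If a small near-optimal policy class exists, can a comparable one be discovered in few iterations?*

Let $K^\star(\varepsilon)$ be the smallest size of a class with gap at most $\varepsilon H$. Our contributions are as follows.

▷ **(1) Entropic discovery.** After adding an entropy term to the original objective, gap $\delta H$ is reached with at most
$$\min\Big\{K^\star(0),\ \frac{36\log N}{\delta^2}\,K^\star\Big(\frac{\delta^3}{128\log N}\Big)\Big\}$$
policies, with no uniqueness assumption (Theorem 2). The original rule satisfies no bound like the second one (Proposition 1).

▷ **(2) Localized discovery.** Our main result replaces $\delta^3$ by $\delta$. In polynomially many iterations it returns $k$ policies whose gap competes with that of the best $k$ policies within a factor $O((\log N)^{1+c})$ (Theorem 3).

▷ **(3) Matching limits.** For a reference class of fixed size and gap $\varepsilon H$, reaching a small constant gap takes $N^{\Theta(\varepsilon)}$ black-box iterations, up to polylogarithmic factors. This holds for $1/\log N\le\varepsilon\lesssim1/\sqrt{\log N}$ (Theorems 4 and 5). The lower bound also shows that the factor in (2) cannot be reduced to $(\log N)^{1-c}$.

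## 2 Related works

**Small policy classes.** The closest work is Liu et al. (2024), whose model, gap and regret we use. For uncertain dynamics, Engelen et al. (2026) classify the computational complexity of certifying and synthesizing policy portfolios. Lutz et al. (2026) prove NP-hardness and give an exact branch-and-bound method. We study the number of training problems that must be solved.

**Approximating convex hulls.** Blum et al. (2016) consider $n$ points in the Euclidean unit ball of $\mathbb R^d$ whose hull has an $\varepsilon$-approximation of size $k$. They show that farthest-point selection reaches error $O(\varepsilon^{1/3})$ with $O(k/\varepsilon^{2/3})$ points. Theorem 2 is a one-sided $\ell_\infty$ counterpart and borrows their idea of charging each step to a member of the optimal set. Their algorithms with error $O(\varepsilon)$ read the whole point set and lose a factor $d\log k$ or $\varepsilon^{-2}\log n$ in size. In our problem both $d$ and $\log n$ can be exponential in $H$.

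With linear optimization oracles, Daskalakis et al. (2010) analyze two objectives, and Bhattacharyya et al. (2023) learn well-separated polytopes with $\operatorname{poly}(d)\,k^{O(1/\delta^2)}$ queries. We know of no earlier guarantee with error linear in $\varepsilon$ and an iteration count polynomial in $k$, $1/\varepsilon$ and the logarithm of the dimension.

**Regularization and perturbation.** Entropy regularization was used to speed up LPBoost by Warmuth et al. (2008). Proposition 1 is in the spirit of the classical bad example for Kelley's method (Nesterov, 2004). Lexicographic tie-breaking is standard in POMDP pruning (Cassandra et al., 1997). Our low-dimensional subroutine combines a sample-and-counterexample loop, as in Clarkson (1993), with the stability of perturbed non-convex optimization (Kalai & Vempala, 2005; Agarwal et al., 2019; Suggala & Netrapalli, 2020).

## 3 Preliminaries

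**MDP and attacker model.** Consider an MDP with $S$ states, $A$ actions, horizon $H$ and rewards in $[0,1]$. At step $h$, a deterministic attacker replaces the true state $s$ by an observation $\nu_h(s)\in\mathcal B(s)$. Let $\mathcal V^{\rm det}$ be the set of these attackers, or any subset of it. Write $N=|\mathcal V^{\rm det}|\le S^{SH}$ and $\ell=\log N$, and assume $N\ge3$. Logarithms are natural. A general attacker is a mixture $\nu\in\mathcal V=\Delta(\mathcal V^{\rm det})\subset\mathbb R^N$. The victim uses a randomized history-dependent policy $\pi\in\Pi$ and has expected return $J(\pi,\nu)$.

**Policy and value function.** We identify $\pi$ with its *profile* $x=(J(\pi,v)/H)_{v\in\mathcal V^{\rm det}}$. By Kuhn's theorem, the profiles form a polytope $P\subseteq[0,1]^N$. In particular, a mixture of policies is equivalent to a policy. For finite nonempty $Q\subseteq P$, define
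$$h(\nu)=\max_{x\in P}\langle x,\nu\rangle,\qquad h_Q(\nu)=\max_{x\in Q}\langle x,\nu\rangle,\qquad G_Q=h-h_Q .$$
The optimality gap is $\operatorname{Gap}(Q)=H\max_{\nu\in\mathcal V}G_Q(\nu)$, and
$$K^\star(\varepsilon)=\min\{|Q|:\operatorname{Gap}(Q)\le\varepsilon H\}.$$
We write $\operatorname{KL}(\nu)\in[0,\ell]$ for the relative entropy of $\nu$ with respect to the uniform distribution.

**Regret.** For attackers $\nu^1,\dots,\nu^T$ fixed in advance, let $\operatorname{Regret}(T)=\max_{\pi\in\Pi}\sum_t(J(\pi,\nu^t)-J(\pi^t,\nu^t))$. EXP3 with $K$ arms and losses in $[0,1]$ has pseudo-regret at most $\sqrt{2TK\log K}$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.1). Run it on a class $Q$ of size $K$ and apply the definition of the gap to the average attacker, as Liu et al. do. This gives
$$\mathbb E[\operatorname{Regret}(T)]/T\le H\sqrt{2K\log K/T}+\operatorname{Gap}(Q).\tag{1}$$

**Discovery calls.** By the minimax theorem, one iteration of PROTECTED solves
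$$\max_{x\in P,\ \nu\in\mathcal V}\ \langle x,\nu\rangle-g(\nu)\tag{2}$$
with $g=h_Q$. A *call* solves (2) for a lower semicontinuous $g:\mathcal V\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, chosen from earlier answers. It returns a maximizing pair $(x,\nu)$, so $x$ is a best response to $\nu$. Ties go to the lexicographically largest pair. A *black-box* algorithm learns about $P$ only through these answers. All our algorithms are black-box. As in the source theorem, we count exact maximizations rather than running time.

## 4 The regularized discovery framework

### 4.1 Pre-training via entropic discovery

We first show that the original rule has to be changed.

**Proposition 1.** *For every $H\ge5$ and $\zeta\in(0,1/4)$ there is an MDP with $S=4$, $A=3$ and $|\mathcal B(s)|\le2$ in which a single policy has gap at most $\zeta$. From a suitable initial policy, and under every tie-breaking, the first $K$ policies of PROTECTED have gap $1/4$ for all $K\le\exp(2^{H-5})$.*

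In this example the rule keeps finding specialists that beat the near-optimal policy by only $\zeta$. Favoring attackers of high entropy prevents this.

> **Algorithm 1 (Entropic discovery).** Input: $\delta\in(0,1]$.
>
> 1. Set $\lambda=\delta/(2\ell)$. Let $Q$ contain a best response to the uniform attacker.
> 2. Call (2) with $g=h_Q+\lambda\operatorname{KL}$.
> 3. If the value is at most $\delta/2$, return $Q$. Otherwise add the returned policy to $Q$ and go to step 2.

**Theorem 2.** *Algorithm 1 makes $K+1$ calls and returns $K$ policies with gap at most $\delta H$, where*
$$K\le\min\Big\{K^\star(0),\ \frac{36\,\ell}{\delta^2}\,K^\star\Big(\frac{\delta^3}{128\,\ell}\Big)\Big\}.$$

**Implications.** The first bound gives the $K^\star+1$ guarantee of Liu et al. without uniqueness. The discovered profiles are vertices of $P$, so for small enough $\delta$ the output is a smallest class with gap zero. The second bound is polynomial whenever a small, sufficiently accurate class exists. In Proposition 1 with $\zeta$ small, Algorithm 1 reaches gap $1/8$ with $O(H^3)$ policies.

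### 4.2 Pre-training via localized discovery

Theorem 2 turns a reference gap $\varepsilon H$ into roughly $(\varepsilon\ell)^{1/3}H$. To remove the cube root, we locate the difficult attackers in stages. The near-maximizers of a regularized gap lie in at most $k$ small balls, hence near a $k$-dimensional subspace. We then regularize by the distance to that subspace and repeat. Each stage shrinks the distance by a factor $\beta$ and adds at most $k$ dimensions. The last stage is handled by a randomized subroutine FLAT, given in Lemma 7, whose cost is polynomial in the dimension.

We describe the algorithm on a set
$$U=\{\nu\in\mathcal V:\nu\le\Lambda\mu\},\qquad\mu\in\mathcal V .$$
Uniform $\mu$ and $\Lambda=N$ give $U=\mathcal V$. For an accuracy $\delta\in(0,1]$ and $\beta\ge3$, set
$$\eta=\frac\delta{14},\quad u=\Big\lceil\log\frac1\eta\Big\rceil,\quad D=\Big\lceil\frac{2u}{\log\beta}\Big\rceil,\quad\kappa=\frac\delta{4u},\quad\gamma_j=\frac\delta2+(D-j)\kappa,\quad\varepsilon=\frac{\delta}{64\beta^2\log\Lambda}.$$
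Assume $\log\Lambda\ge2u$, and define $p\in(1,2]$ by $1-1/p=u/\log\Lambda$. For vectors supported on $\operatorname{supp}\mu$, and a subspace $E$ of such vectors, put
$$\|v\|=e^{-u}\Big(\sum_{i:\mu_i>0}\mu_i|v_i/\mu_i|^p\Big)^{1/p},\qquad|v|_E=\min_{e\in E}\|v-e\| .$$

> **Algorithm 2 (Localized discovery).** Input: $k,\delta,\beta,U$.
>
> Start from any nonempty discovered class $Q$, and add every returned policy to $Q$. For $i=\lfloor\log_2(1/\delta)\rfloor,\dots,1,0$, run COVER$(\{0\},0)$ with the parameters for accuracy $2^i\delta$.
>
> **COVER$(E,j)$:**
>
> 1. Let $W=\{\nu\in U:|\nu|_E\le\beta^{-j}\}$. If $j=D$, run FLAT$(W,E,\eta)$ and return.
> 2. Define $\Psi(\nu)=G_Q(\nu)-\kappa\beta^{2j}|\nu|_E^2$ from the current $Q$, and keep it fixed during step 3. Find $M=\max_W\Psi$ and a maximizer $\nu^1$. If $M\le\gamma_{j+1}$, return.
> 3. Given $\nu^1,\dots,\nu^r$, maximize $\Psi$ over the $\nu\in W$ with $|\nu-\nu^s|_E\ge\beta^{-j-1}$ for all $s\le r$. If this set is nonempty and the maximum is at least $M-\varepsilon$, name the maximizer $\nu^{r+1}$ and repeat this step.
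> 4. Run COVER$(E+\operatorname{span}\{\nu^1,\dots,\nu^r\},\,j+1)$ and go to step 2.

Each maximization is one call. At the end we *compress* $Q$: we choose a set $\tilde\Pi\subseteq\operatorname{conv}Q$ of at most $k$ policies that minimizes $\max_\nu(h_Q-h_{\tilde\Pi})$. This needs no calls.

**Theorem 3 (main).** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1]$, $\beta\ge3$, $\alpha=64\beta^2\ell$ and $k\ge K^\star(\delta/\alpha)$. Run Algorithm 2 on $U=\mathcal V$, or FLAT$(\mathcal V,\mathbb R^N,\eta)$ if $\ell<2u$, and compress. This stops almost surely, after at most*
$$\alpha\,k^{C}\,(2/\delta)^{C(1+\log\ell/\log\beta)}$$
*calls in expectation. The output always satisfies $|\tilde\Pi|\le k$ and $\operatorname{Gap}(\tilde\Pi)\le3\delta H$. EXP3 on $\tilde\Pi$ therefore has*
$$\mathbb E[\operatorname{Regret}(T)]/T\le H\sqrt{2k\log k/T}+3\delta H .$$

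**Implications.** For $c\in(0,1]$, take $\beta=3\ell^{c/2}$. Then $\alpha=576\,\ell^{1+c}$, and the number of calls is $\ell^{1+c}k^{O(1)}(2/\delta)^{O(1/c)}$. This is polynomial in $k,S,H,1/\delta$ and independent of $A$. The bandit term in the regret is the same as for the best class of size $k$. For constant $\delta$, taking $\beta=3$ gives the factor $\alpha=O(\ell)$ with $\operatorname{poly}(k,\ell)$ calls.

### 4.3 How many calls are necessary?

Once the reference gap exceeds about $H/\ell$, the cost grows as a power of $N$. We determine this power up to a constant factor.

**Theorem 4.** *For each $\delta\in(0,1]$ there are $c_\delta,C_\delta>0$ such that the following holds. If $k\ge K^\star(\varepsilon)$ and $0<\varepsilon\le c_\delta/(\sqrt\ell+\log k)$, a black-box algorithm finds a class with gap at most $\delta H$ using at most $(k/\varepsilon)^{C_\delta}N^{C_\delta\varepsilon}$ calls in expectation.*

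**Theorem 5.** *Let $0<\varepsilon\le1/12$, and consider a randomized black-box algorithm that makes at most $n$ calls, where $1\le n\le\varepsilon N^{2\varepsilon}/10$. There is an MDP with $H=2$ and a set of $N$ deterministic attackers such that $K^\star(\varepsilon)=1$ and, with probability at least $1/2$, every class of mixtures of the discovered policies has gap at least $H/8$.*

**Implications.** Fix $k$ and $\delta=1/10$. Then $\operatorname{poly}(\ell)$ calls suffice for all instances with $K^\star(\varepsilon)\le k$ if and only if $\varepsilon=O(\log\ell/\ell)$. For sufficiency, apply Theorem 4 with $\max\{\varepsilon,1/\ell\}$. Necessity is Theorem 5, which extends to expected counts, with a loss of a factor 3, by Markov's inequality. Likewise, a factor $\alpha=\ell^{1-c}$ with $0<c<1$ in Theorem 3 would require $\exp(\Omega(\ell^c))$ calls.

## 5 Concluding remarks and limitations

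Regularizing and localizing the attacker makes iterative discovery competitive with the best approximate policy class. The best approximation factor attainable with polynomially many black-box calls is $(\log N)^{1\pm o(1)}$.

Our bounds count calls, and our calls use more general penalties than the original rule. Solving (2), and the computation between calls, may be expensive. Algorithm 2 takes $k$ as input, and we have not optimized its exponent $C$. Theorem 5 uses a large state space and a prescribed subset of attackers, so it does not exclude better methods that exploit the structure of the MDP.

## References

- N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae* 115, 1994.
- C. Bhattacharyya, R. Kannan, A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.
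- A. Blum, S. Har-Peled, B. Raichel. Sparse approximation via generating point sets. SODA, 2016.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5, 2012.
- A. Cassandra, M. Littman, N. Zhang. Incremental pruning: a simple, fast, exact method for partially observable Markov decision processes. UAI, 1997.
- K. Clarkson. Algorithms for polytope covering and approximation. WADS, 1993.
- C. Daskalakis, I. Diakonikolas, M. Yannakakis. How good is the Chord algorithm? SODA, 2010.
- K. Engelen, S. Junges, G. Pérez, M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS* 71, 2005.
- X. Liu, C. Deng, Y. Sun, Y. Liang, F. Huang. Beyond worst-case attacks: robust RL with adaptive defense via non-dominated policies. ICLR, 2024. arXiv:2402.12673.
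- S. Lutz, D. Vos, M. Spaan, A. Lukina. Optimizing minimax regret in uncertain MDPs with small sets of policies. arXiv:2608.02509, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. ALT, 2020.
- M. Warmuth, K. Glocer, S. V. N. Vishwanathan. Entropy regularized LPBoost. ALT, 2008.
- H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.

# Appendix

## A Theoretical analysis

### A.1 Supporting lemmas

Whenever $k\ge K^\star(\varepsilon)$, fix a class $O$ with $|O|\le k$ and gap at most $\varepsilon H$. Give each $\nu\in\mathcal V$ a *label* $o\in O$ with $\langle o,\nu\rangle\ge h(\nu)-\varepsilon$. Labels are used only in the analysis.

**Lemma 6.** *The function $G_Q$ takes values in $[0,1]$, is $1$-Lipschitz for $\|\cdot\|_1$, and does not increase when $Q$ grows. If $\nu^1,\dots,\nu^m$ share a label and have mean $\bar\nu$, then*
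$$G_Q(\bar\nu)\ge\frac1m\sum_sG_Q(\nu^s)-\varepsilon .$$

*Proof.* The first claims follow from $G_Q(\nu)=\max_{x\in P}\min_{q\in Q}\langle x-q,\nu\rangle$, since $Q\subseteq P$ and $\|x-q\|_\infty\le1$. For the common label $o$ we have $h(\bar\nu)\ge\langle o,\bar\nu\rangle\ge\frac1m\sum_sh(\nu^s)-\varepsilon$. Convexity of $h_Q$ completes the proof. ∎

**Lemma 7 (FLAT).** *Let $0<\eta<1$ and $k\ge K^\star(\eta)$. Let $E$ be a subspace of dimension $d$, and let $W\subseteq\mathcal V$ be a nonempty set whose points are all within $\ell_1$ distance $\eta$ of $E$. There is a randomized procedure FLAT$(W,E,\eta)$ that enlarges $Q$ until $G_Q\le7\eta$ on $W$, using $(2kd/\eta)^{O(1)}$ calls in expectation.*

*Proof.* **Setup.** Let $W_0\subseteq W$ be a maximal set with pairwise $\ell_1$ distances greater than $3\eta$. The nearest points in $E$ to the members of $W_0$ have norm at most $2$ and pairwise distances greater than $\eta$. Comparing volumes gives $|W_0|\le(5/\eta)^d$. By Lemma 6, it suffices to obtain $G_Q\le4\eta$ on $W_0$.

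Choose $e_1,\dots,e_d$ in the $\ell_1$ unit ball of $E$ with maximal absolute determinant. By Cramer's rule, every $e\in E$ with $\|e\|_1\le2$ has coefficients in $[-2,2]$ in this basis. Hence
$$|\langle x-x',\nu\rangle|\le2\sum_j|\langle x-x',e_j\rangle|+\eta\qquad(x,x'\in P,\ \nu\in W).\tag{3}$$
Set $R=(48kd/\eta)^2$ and $m=\lceil8k\log(8k|W_0|)\rceil$. Define
$$f_\nu(x)=\frac{(\langle x,\nu\rangle-h(\nu)+2\eta)_+}{2\eta},\qquad w(\sigma)=\sum_j\big(\sigma_je_j+R|e_j|\big),$$
with absolute values taken coordinatewise. On $P$ we have $0\le f_\nu\le1$. For $\sigma\in[0,R)^d$, the vector $w(\sigma)$ is nonnegative and nonzero.

**The procedure.** In round $t$, draw $m$ independent uniform points $\sigma\in[0,R)^d$. For each of them, add to $Q$ a maximizer of
$$\psi_{t-1}(\sigma)=\max_{x\in P}\Big[\sum_{s\le t-1}f_{\nu_s}(x)+\langle x,w(\sigma)\rangle\Big].\tag{4}$$
Then maximize $G_Q$ over $W_0$ with one call. Stop if the maximum is at most $4\eta$. Otherwise let $\nu_t$ be the maximizer. This call also reveals $h(\nu_t)$.

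Problem (4) takes $t$ calls. Indeed, its objective equals $\max_{I\subseteq[t-1]}(\langle x,v_I\rangle-c_I)$, where
$$v_I=w(\sigma)+\sum_{s\in I}\frac{\nu_s}{2\eta},\qquad c_I=\sum_{s\in I}\frac{h(\nu_s)-2\eta}{2\eta}.$$
For a fixed size $|I|$, all $v_I$ are nonnegative with the same total mass $a>0$. Maximizing over $x$ and these $I$ is the call with $g(\nu)=\min\{c_I/a:v_I/a=\nu\}$, where $\min\emptyset=+\infty$. We take the best answer over the $t$ sizes.

**Stability.** Condition on the rounds before $t$. Write $\psi=\psi_{t-1}$, defined by (4) on all of $\mathbb R^d$. Let $X(\sigma)$ be the set of $x\in P$ whose objective in (4) is at least $\psi(\sigma)-1$, and put
$$b_j(\sigma)=\max_{x,x'\in X(\sigma)}\langle x-x',e_j\rangle .$$
Fix all coordinates of $\sigma$ except $\sigma_j=z$, and let $\rho=\sqrt R$. For $x,x'\in X(\sigma)$,
$$\psi(z+\rho)\ge\psi(z)-1+\rho\langle x,e_j\rangle,\qquad\psi(z-\rho)\ge\psi(z)-1-\rho\langle x',e_j\rangle .$$
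Thus $\rho b_j\le\Gamma(z)-\Gamma(z-\rho)+2$, where $\Gamma(z)=\psi(z+\rho)-\psi(z)$. As $x$ ranges over $P$, the number $\langle x,e_j\rangle$ stays in an interval of length at most $1$. So $\Gamma$ takes values in an interval of length at most $\rho$, and
$$\frac1R\int_0^R\big(\Gamma(z)-\Gamma(z-\rho)\big)dz=\frac1R\Big(\int_{R-\rho}^R\Gamma-\int_{-\rho}^0\Gamma\Big)\le\frac{\rho^2}R=1 .$$
Hence $\mathbb E b_j\le3/\rho$. Call $\sigma$ *stable* if $\sum_jb_j(\sigma)\le\eta/2$. By Markov's inequality, a uniform $\sigma$ is unstable with probability at most $6d/(\eta\rho)=1/(8k)$.

**Progress.** Let $\Phi_t=\mathbb E_\sigma\psi_t(\sigma)$, so that $\Phi_0\le2Rd$. Some label $o$ belongs to at least $t/k$ of $\nu_1,\dots,\nu_t$, and $f_{\nu_s}(o)\ge1/2$ for each of them. Therefore
$$\Phi_t\ge t/(2k).\tag{5}$$
For $\nu\in W_0$, let $Z_\nu$ be the set of stable $\sigma$ for which $f_\nu(x')>0$ for some $x'\in X(\sigma)$. If a sampled $\sigma$ lies in $Z_\nu$, then (3) shows that its maximizer $x$ satisfies
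$$\langle x,\nu\rangle\ge\langle x',\nu\rangle-2\eta>h(\nu)-4\eta .$$
In that case $\nu$ cannot become $\nu_t$. Except with probability $|W_0|e^{-m/(8k)}\le1/(8k)$, the samples meet every $Z_\nu$ of probability greater than $1/(8k)$. When they do, and the procedure continues, $\Pr(Z_{\nu_t})\le1/(8k)$.

We always have $0\le\psi_t-\psi_{t-1}\le1$. The difference is zero at a stable $\sigma\notin Z_{\nu_t}$, because points of $X(\sigma)$ gain nothing and all other points gain at most $1$. So the conditional expected increase of $\Phi$ in a round is at most $3/(8k)$, where a stopping round counts as zero.

Let $\tau$ be the number of rounds started, and $\tau_n=\min\{\tau,n\}$. By (5),
$$\frac{\mathbb E\tau_n-1}{2k}\le2Rd+\frac{3\,\mathbb E\tau_n}{8k}.$$
Letting $n\to\infty$ gives $\mathbb E\tau\le\bar\tau:=16kRd+4$. Restart the procedure, keeping $Q$, whenever $\lceil2\bar\tau\rceil$ rounds pass without stopping. Each attempt succeeds with probability at least $1/2$ and uses $O(m\bar\tau^2)$ calls. ∎

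**Lemma 8.** *Suppose $\log\Lambda\ge2u$, and let $\alpha=64\beta^2\log\Lambda$ and $k\ge K^\star(\delta/\alpha)$. Algorithm 2 ends with $G_Q\le\delta$ on $U$. Its expected number of calls is at most $\alpha k^C(2/\delta)^{C(1+\log\log\Lambda/\log\beta)}$ for an absolute constant $C$.*

*Proof.* The hypotheses remain true when $\delta$ is replaced by $2^i\delta\le1$. The first accuracy used exceeds $1/2$, and $G_Q\le1$. It therefore suffices to analyze one run of COVER$(\{0\},0)$ at accuracy $\delta$, assuming that initially $G_Q\le2\delta$ on $U$. Here $\varepsilon=\delta/\alpha$.

**The norm.** For $\nu\in U$ we have $\sum_i\mu_i(\nu_i/\mu_i)^p\le\Lambda^{p-1}=e^{up}$, so $\|\nu\|\le1$. Jensen's inequality gives $\|v\|_1\le e^u\|v\|$. For $1<p\le2$, every $L_p$ norm satisfies
$$\Big\|\frac{a+b}2\Big\|^2+\frac{p-1}4\|a-b\|^2\le\frac{\|a\|^2+\|b\|^2}2\tag{6}$$
(Ball et al., 1994). Applying (6) to representatives of minimal norm modulo $E$ shows that it also holds for $|\cdot|_E$. Note that $p-1\ge u/\log\Lambda$.

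**Step 3 selects at most $k$ points.** Suppose that two selected points $\nu,\nu'$ share a label. Their midpoint lies in the convex set $W$. Lemma 6 and (6) give
$$\Psi\Big(\frac{\nu+\nu'}2\Big)\ge M-2\varepsilon+\frac{\kappa\beta^{2j}(p-1)}4|\nu-\nu'|_E^2\ge M-2\varepsilon+\frac{\delta}{16\beta^2\log\Lambda}=M+2\varepsilon .$$
This contradicts the definition of $M$. So the labels are distinct, and $\dim E\le kj$ at depth $j$.

**Correctness.** We show by downward induction on $j$ that COVER$(E,j)$ ends with $G_Q\le\gamma_j$ on its set $W$, and executes step 4 at most $2\alpha$ times.

At depth $D$, every point of $W$ is within $\ell_1$ distance $e^u\beta^{-D}\le e^{-u}\le\eta$ of $E$. Since $\varepsilon\le\eta$, Lemma 7 gives $G_Q\le7\eta=\gamma_D$ on $W$.

Let $j<D$, and let $E'$ be the subspace in step 4. When step 3 ends, every $\nu\in W$ with $\Psi(\nu)\ge M-\varepsilon$ satisfies $|\nu-\nu^s|_E<\beta^{-j-1}$ for some $s$. Hence $|\nu|_{E'}\le\beta^{-j-1}$. By induction, step 4 makes $G_Q(\nu)\le\gamma_{j+1}$ for all these $\nu$. The next value of $M$ is therefore at most $\max\{M-\varepsilon,\gamma_{j+1}\}$.

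Initially $M\le2\delta$, and $\gamma_{j+1}\ge\delta/2$. So step 4 runs at most $\lceil3\alpha/2\rceil\le2\alpha$ times. On return, $G_Q\le M+\kappa\le\gamma_j$ on $W$, which completes the induction. At the root $W=U$, and $D\le2u$ gives $\gamma_0\le\delta$.

**Cost.** The recursion has at most $2(2\alpha)^D$ nodes. Charge the calls of steps 2 and 3 to the child they create, and the last call of a node to that node. Each node is charged at most $k+2$ calls. Each leaf also runs FLAT with $d\le2ku$, at expected cost $(2k/\delta)^{O(1)}$. Finally,
$$(2\alpha)^D\le2\alpha\exp\Big(2u\,\frac{\log(2\alpha)}{\log\beta}\Big),\qquad e^u\le(2/\delta)^6,\qquad\frac{\log(2\alpha)}{\log\beta}\le7+\frac{\log\log\Lambda}{\log\beta}.$$
Summing over the at most $1+\log_2(1/\delta)$ accuracies proves the bound. ∎

### A.2 Proof of Proposition 1

The states are $s_0,0,1,\bot$, and all except the initial state $s_0$ are absorbing. The actions are $0,1,2$. At $s_0$:

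- action $0$ pays $3/4$ and leads to $\bot$;
- action $1$ pays $1-\zeta$ and leads to $\bot$;
- action $2$ pays nothing and leads to a uniform state $b\in\{0,1\}$.

The only other reward is $r_H(b,a)=\mathbf 1\{a=b\}$. Let $\mathcal B(0)=\mathcal B(1)=\{0,1\}$, leave the other states unperturbed, and allow all attackers that obey these constraints. Returns are at most $1$, so a policy that starts with action $1$ has gap at most $\zeta$. Initialize PROTECTED with a policy that starts with action $0$.

For $\phi:\{0,1\}^{H-2}\to\{0,1\}$, define the attacker $\nu_\phi$ as follows. It draws a uniform string $w$, displays $w$ during steps $2,\dots,H-1$, and displays $b\oplus\phi(w)$ at step $H$. A best response to $\nu_\phi$ earns $1$.

Call a policy a *gambler* if it starts with action $2$ almost surely. Let $q(a\mid w,y)$ be the probability that its last action is $a$ when it is shown $w$ and then $y$. Then
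$$J(\pi,\nu_\phi)=2^{-(H-2)}\sum_w\tfrac12\sum_{b\in\{0,1\}}q(b\mid w,b\oplus\phi(w)).$$
For uniformly random $\phi$, the terms indexed by $w$ are independent, lie in $[0,1]$, and have mean at most $1/2$. Hoeffding's inequality gives $\Pr[J(\pi,\nu_\phi)>3/4]\le\exp(-2^{H-5})$.

Suppose the current class consists of the initial policy and fewer than $\exp(2^{H-5})$ gamblers. By a union bound, some $\nu_\phi$ holds all of them to at most $3/4$. The initial policy earns $3/4$ against every attacker, so the gap is exactly $1/4$. Any maximizer of the PROTECTED objective must then earn $1$ against some attacker, and so is a gambler. Induction completes the proof. ∎

### A.3 Proof of Theorem 2

Let $Q_t$ be the class after $t$ policies have been added, and put $\Psi_t=G_{Q_t}-\lambda\operatorname{KL}$. Let $(x_t,\nu_t)$ be the answer in step 2, with value $M_t=\max\Psi_t$. The sequence $M_t\le1$ is nonincreasing. At termination, $G_Q\le\delta/2+\lambda\ell=\delta$.

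**The first bound.** Every $\nu_t$ has full support. Otherwise, moving a small fraction $\theta$ toward the uniform distribution would lower $\operatorname{KL}$ by order $\theta\log(1/\theta)$, while changing $G_{Q_t}$ by at most $2\theta$.

Each added profile $x$, including the first, is thus the lexicographically largest best response to some $\nu$ of full support. In particular, $x$ is a vertex of $P$. Choose $v$ such that $x$ uniquely maximizes $\langle\cdot,v\rangle$ on $P$. For small $\theta>0$, the vector $\nu+\theta v$ is positive, and $x$ is the unique best-response profile to its normalization. So every class with gap zero contains $x$. The added profiles are distinct, because $\langle x_t,\nu_t\rangle-h_{Q_t}(\nu_t)\ge M_t>0$ whenever $x_t$ is added. Hence $K\le K^\star(0)$.

**The second bound.** Let $\varepsilon=\delta^3/(128\ell)=\lambda\delta^2/64$ and $k=K^\star(\varepsilon)$. Suppose $s+k\le K-1$, so that $M_{s+k}>\delta/2$. Among $\nu_s,\dots,\nu_{s+k}$, two points $\nu_i,\nu_j$ with $i<j$ share a label. Since $G_{Q_j}(\nu_i)=0$ and $G_{Q_j}(\nu_j)\ge M_j$, Lemma 6 gives $\|\nu_i-\nu_j\|_1\ge M_j$.

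By Pinsker's inequality, their midpoint $\bar\nu$ satisfies
$$\operatorname{KL}(\bar\nu)\le\tfrac12\big(\operatorname{KL}(\nu_i)+\operatorname{KL}(\nu_j)\big)-\tfrac18\|\nu_i-\nu_j\|_1^2 .$$
Combining this with Lemma 6 and $\Psi_i\ge\Psi_j$,
$$M_i\ge\Psi_i(\bar\nu)\ge\tfrac12(M_i+M_j)-\varepsilon+\lambda M_j^2/8 .$$
Since $2\varepsilon\le\lambda M_j^2/8$, we get $M_i\ge M_j+\lambda M_j^2/8$. By monotonicity, $M_s\ge M_{s+k}+\lambda M_{s+k}^2/8$. Therefore
$$\frac1{M_{s+k}}-\frac1{M_s}\ge\frac{\lambda/8}{1+\lambda M_{s+k}/8}\ge\frac\lambda9 .$$
The bound is trivial for $K=1$. For $K\ge2$, let $n=\lfloor(K-2)/k\rfloor$. Then $2/\delta>1/M_{1+nk}\ge1+n\lambda/9$, so $n<36\ell/\delta^2-18\ell/\delta$. Thus $K\le k(n+2)\le36k\ell/\delta^2$. ∎

### A.4 Proof of Theorem 3

One call provides the initial class. If $\ell\ge2u$, apply Lemma 8 with uniform $\mu$ and $\Lambda=N$. Otherwise $N\le(2/\delta)^{12}$, and Lemma 7 applies with $d=N$, since $\delta/\alpha\le\eta$. In both cases we obtain $G_Q\le\delta$ on $\mathcal V$ within the stated number of calls.

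Let $O$ be a class of at most $k$ policies with gap at most $\delta H/\alpha$. Each $o\in O$ satisfies $\max_\nu\min_{y\in\operatorname{conv}Q}\langle o-y,\nu\rangle\le\delta$. By the minimax theorem, some $y_o\in\operatorname{conv}Q$ satisfies $o\le y_o+\delta$ in every coordinate. For $Y=\{y_o:o\in O\}$,
$$h_Y\ge h_O-\delta\ge h-2\delta\ge h_Q-2\delta .$$
The compressed class therefore satisfies $h_{\tilde\Pi}\ge h_Q-2\delta\ge h-3\delta$. The regret bound follows from (1). ∎

### A.5 Proof of Theorem 4

Set $\lambda=\delta/(2\ell)$ and $\theta=\delta/8$. Start from any discovered policy and proceed in phases.

**Selecting attackers.** In each phase, fix $\Psi=G_Q-\lambda\operatorname{KL}$, and find its maximum $M$ and a maximizer $\nu^1$. If $M\le\delta/2$, stop, since then $G_Q\le\delta$. Otherwise, given $\nu^1,\dots,\nu^r$, maximize $\Psi$ over the closed set
$$\Big\{\nu\in\mathcal V:\big\|(\nu-\nu^1-\dots-\nu^r)_+\big\|_1\ge\theta\Big\}.$$
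Append the maximizer and repeat, for as long as this set is nonempty and the maximum is at least $M-\varepsilon$.

**Few attackers are selected.** Suppose $m$ selected points share a label, and let $\bar\nu$ be their mean. Let $I$ be their average $\operatorname{KL}$ minus $\operatorname{KL}(\bar\nu)$. Lemma 6 gives $M\ge\Psi(\bar\nu)\ge M-2\varepsilon+\lambda I$, so $I\le4\varepsilon\ell/\delta$.

The number $I$ is the mutual information between a uniform choice among these $m$ distributions and a sample from the chosen one. Taken in order, each distribution raises the total mass of their coordinatewise maximum by at least $\theta$. Maximum likelihood therefore identifies the choice with probability at least $\theta$. Fano's inequality gives $\theta\log m\le I+\log2$, and hence
$$m\le m_0:=2^{8/\delta}N^{32\varepsilon/\delta^2}.$$
So the selection ends with $r\le km_0$ points.

**Covering the near-maximizers.** Let $\mu$ be the mean of the selected points, and set
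$$\Lambda=\max\{2km_0,\ e^{2\lceil\log(56/\delta)\rceil}\},\qquad U=\{\nu\in\mathcal V:\nu\le\Lambda\mu\}.$$
Every $\nu$ with $\Psi(\nu)\ge M-\varepsilon$ has $\|(\nu-r\mu)_+\|_1<\theta$. Normalizing $\min\{\nu,r\mu\}$ thus gives a point of $U$ within $\ell_1$ distance $2\theta$ of $\nu$.

We have $\log\Lambda=O_\delta(1+\log k+\varepsilon\ell)$. For small enough $c_\delta\le1/2$, the hypothesis on $\varepsilon$ gives $\varepsilon\le\delta/(2304\log\Lambda)$. Lemma 8 therefore applies with accuracy $\delta/4$, $\beta=3$ and $\alpha=576\log\Lambda\le1/\varepsilon$. End the phase by running Algorithm 2 on $U$ with these parameters. This takes $(k/\varepsilon)^{O_\delta(1)}$ calls in expectation.

Afterwards, every $\nu$ with $\Psi(\nu)\ge M-\varepsilon$ has $G_Q(\nu)\le\delta/4+2\theta=\delta/2$. The next value of $M$ is at most $\max\{M-\varepsilon,\delta/2\}$. So at most $\lceil1/\varepsilon\rceil$ phases are completed, each costing $km_0+1+(k/\varepsilon)^{O_\delta(1)}$ calls in expectation. ∎

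### A.6 Proof of Theorem 5

Let $D=\lceil1/(2\varepsilon)\rceil-2$ and $b=\lfloor N^{2\varepsilon}\rfloor$. Then $D\ge4$ and $D+1<1/(2\varepsilon)\le D+2$. Since $n\ge1$, we have $b\ge N^{2\varepsilon}/2\ge2$. Also $N\ge b^{D+1}\ge2b^D$.

**The value sets.** For a vector of *levels* $o\in\{0,\dots,D\}^N$, define the symmetric rational polytope
$$Y(o)=\Big\{y\in\mathbb R^N:\ |y_i|\le o_i+2\ \text{ for all }i,\quad\sum_i(|y_i|-j)_+\le5b^{D-j-1}\ \text{ for }j=0,\dots,D\Big\}.$$
We first construct an MDP whose set of return vectors is exactly $\frac12\mathbf 1+Y(o)/(2D+4)$.

There is one action $a$ for each vertex $y^a$ of $Y(o)$. Let $m$ be a common denominator of the numbers $p_{a,i}=\frac12+y^a_i/(2D+4)\in[0,1]$. From the unperturbed initial state, action $a$ pays nothing and leads to the state $(a,\xi,z)$, where $\xi\in\{\pm1\}$ and $z\in[m]$ are independent and uniform. Two further states, $+1$ and $-1$, serve as observations. Attacker $i$ displays $\xi$ if $z\le mp_{a,i}$, and $-\xi$ otherwise. The second action is read as a sign through a fixed surjection onto $\{\pm1\}$, and it pays $1$ if that sign is $\xi$.

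A deterministic policy chooses $a$ and then follows, reverses or ignores the observation. Its return vector is $\frac12\mathbf 1\pm y^a/(2D+4)$ or $\frac12\mathbf 1$. Taking the convex hull proves the claim. From now on we identify a policy with its point $y\in Y(o)$.

**The random instance.** Partition the coordinates uniformly at random into one special coordinate $*$ and groups $0,\dots,D$. Group $j\ge1$ has size $b^{D-j}$. Group $0$ contains the remaining coordinates, of which there are at least $b^D$. Let $o^{(j)}$ give each group its own index as level, and give $*$ the level $j$. The hard instance is $o^{(D)}$.

For $j<D$,
$$\sum_i(o^{(D)}_i-j)_+=\sum_{r=1}^{D-j}r\,b^{D-j-r}+(D-j)\le4b^{D-j-1}+b^{D-j-1},$$
and for $j=D$ the sum is zero. So $o^{(D)}\in Y(o^{(D)})$. Every point of this polytope is at most $o^{(D)}+2$ coordinatewise. The single policy $o^{(D)}$ therefore has gap at most $1/(D+2)\le\varepsilon H$, so $K^\star(\varepsilon)=1$.

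**The special coordinate stays hidden.** Run the algorithm with the same random bits on each of $o^{(0)},\dots,o^{(D)}$. Conditional on these bits and on $o^{(j)}$, the run on $o^{(j)}$ is determined, while $*$ is uniform among more than $b^{D-j}$ coordinates of level $j$. Each answer $y$ has at most $5b^{D-j-1}$ coordinates with $|y_i|>j+1$. By a union bound, with probability at least
$$1-5n(D+1)/b\ge1/2,$$
every answer in the run on $o^{(j)}$ satisfies $|y_*|\le j+1$, simultaneously for all $j$.

On this event all the runs coincide. Indeed, for $j\ge1$,
$$Y(o^{(j-1)})=\{y\in Y(o^{(j)}):|y_*|\le j+1\},$$
and a lexicographically largest maximizer over a set remains one over any subset that contains it. Induction over the calls shows that runs $j$ and $j-1$ agree.

Every answer on $o^{(D)}$ is thus also an answer on $o^{(0)}$, and so has $y_*\le1$. The same holds for mixtures of answers. Against attacker $*$, the policy $o^{(D)}$ beats all of them by at least
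$$\frac{D-1}{2D+4}\ge\frac14=\frac H8 .$$
Averaging over the partition gives a fixed instance on which this happens with probability at least $1/2$. ∎
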